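# Polynomial-Time Recovery and a Statistical–Computational Gap in Softmax Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax mixture model (SMM) distributes probability over $p$ known feature vectors in $\mathbb R^L$ by mixing $K$ softmax components. The available end-to-end guarantees for its parameters require a known or elliptical feature distribution, well separated atoms, and at least $L^2$ support points. We show that, for fixed $K$, none of these is needed.

We give a polynomial-time algorithm that recovers the mixing measure, with error $\mathcal O(\varepsilon)$ in its moments, from any vector within $\ell_1$-distance $\varepsilon$ of the mixture. It uses no warm start, no separation and no lower bound on the weights. It works under a deterministic condition on the support. This condition is met by $p\ge CL$ draws from any sub-Gaussian distribution whose low-dimensional marginals have densities bounded below near the origin. The order $L$ is necessary even for identifiability.

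From $N$ observations the algorithm attains the rate $\sqrt{p/N}$, and we show that the minimax rate is $\sqrt{L/N}$. The two agree when $p\asymp L$. When $p$ is a larger power of $L$, we prove that no statistical query algorithm can lower the exponent of $p$ throughout this class of models. For such algorithms, the cost of estimation is set by the number of support points rather than the number of parameters.

*Keywords:* Softmax mixtures, mixed multinomial logit, global identifiability, convex envelope, minimax rates, statistical queries.

## 1 Introduction

### 1.1 The softmax mixture model

Let $x_1,\dots,x_p\in\mathbb R^L$ be known. A mixing measure $\rho=\sum_{k\le K}\alpha_k\delta_{\theta_k}$ defines the probability vector
$$
\pi_j(\rho)=\sum_{k=1}^K\alpha_k\frac{\exp(\theta_k^\top x_j)}{\sum_{i=1}^p\exp(\theta_k^\top x_i)},\qquad j\in[p].
$$
We observe $N$ independent draws from $\pi^*=\pi(\rho^*)$, with empirical frequencies $\widehat\pi$, and wish to estimate $\rho^*$. In discrete choice, the $x_j$ describe the products in one market and the atoms $\theta_k$ are consumer types.

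Atoms may merge and weights may vanish, so we measure error through the latent moments:
$$
\|\rho-\rho'\|:=\max_{0\le r\le 2K-1}\ \sup_{|u|\le1}\Big|\int (u^\top\theta)^r\,d(\rho-\rho')(\theta)\Big|. \tag{1}
$$
Here $|\cdot|$ is the Euclidean norm. For bounded atoms, this loss is equivalent to the Hellinger distance between the Gaussian location mixtures with mixing measures $\rho$ and $\rho'$ (Doss et al., 2023, Theorem 4.2). For separated atoms, it controls every parameter (Proposition 4).

Bing, Bunea, Niles-Weed and Wegkamp (2024), henceforth BBNW, analyze the EM algorithm near the truth and initialize it by a method of moments. Their moments are built from derivatives of the density of the feature distribution $\mu$, with a variant for elliptical $\mu$. Their end-to-end results (Theorems 4 and 5) need $p\gtrsim L^2\log^2p$ and a separation that grows with $K$. They prove identifiability as $p\to\infty$ and ask for conditions giving global identifiability at finite $p$ (Remark 6).

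In applications, $\mu$ is unknown and $p$ can be a small multiple of $L$. The data analyzed by BBNW have $L=40$, $p=305$ and $N=30154$. We ask whether an SMM can be recovered stably and efficiently when $p\asymp L$, and what ignorance of $\mu$ costs when $p$ is larger.

### 1.2 Organization of the paper and main contributions

#### 1.2.1 Recovery by convex envelopes (Section 2)

Theorem 1 gives a polynomial-time inverse of $\rho\mapsto\pi(\rho)$ whose error is linear in the perturbation of its input. The algorithm reads the mixture off a convex envelope of the data. Applying this construction to residuals halves the error in each round, from any starting point. Finite $p$ therefore leaves no error floor. Corollary 1 deduces global identifiability from a deterministic condition on the support.

The closest results are the following.

- Amir et al. (2023, Theorem 3.3) implies identifiability for almost every support of size $p\ge2K(L+1)+1$. It gives neither stability nor an algorithm.
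- Bing, Bunea, Wegkamp and Wu (2026) estimate the trace of the latent covariance without knowing $\mu$. Their linear programs have constraints indexed by a net of the unit ball of $\mathbb R^L$, and their error contains a term of order $p^{-1/2}$.
- He and Cheng (2026) attain the optimal rate in polynomial time for Gaussian location mixtures, the $p=\infty$ limit for Gaussian features. They find a subspace from second moments, enlarge it by first-order information, and fit inside it. Our rounds share this three-step plan, but their Hermite identities are unavailable here.
- Vempala (2010) used convexity to expose relevant directions as directions of low variance, for Gaussian data. Diakonikolas, Kane and Ma (2026) learn multi-index classifiers under unknown log-concave distributions, from a number of samples polynomial in the dimension.

#### 1.2.2 Estimation under an unknown feature distribution (Section 3)

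For all $p\ge CL$, Theorem 2 gives a polynomial-time estimator with rate $\sqrt{\min(p,L^D)/N}$, where $D$ depends on the constants in our assumptions. Theorem 3 shows that the minimax rate is $\sqrt{L/N}$. Theorem 4 shows that, for statistical query algorithms, the exponent of $p$ cannot be lowered and $D$ cannot be an absolute constant.

The lower bound uses the hidden-subspace method of Diakonikolas, Kane and Stewart (2017) and the moment argument of Brennan et al. (2021). Its new ingredient is a feature distribution under which the first several powers of a convex sum of exponentials are uncorrelated with all low-degree polynomials.

Section 4 combines these results and states their limits. All proofs are in the appendices.

### 1.3 Assumptions

Write $P_U$ and $P_U^\perp$ for the projections onto a subspace $U$ and its complement. Let $\mathcal M$ be the set of nonnegative measures with at most $K$ atoms, all of norm at most $B$. Let $\mathcal P\subset\mathcal M$ consist of the probability measures.

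**Assumption 1 (Bounded atoms).** $\rho^*=\sum_k\alpha_k\delta_{\theta_k}\in\mathcal P$, where the bounds $K$ and $B$ are known.

The algorithm is analyzed under the next condition. The constant $c_0=c_0(K,B)\le1/8$ is fixed in Proposition 1.

**Assumption 2 (Deterministic design).** There are known $h,\beta\in(0,1)$ and $T\ge\sqrt{\log(16/\beta)}$, with $hT^5\le c_0$, such that:

(a) for every subspace $U$ of dimension at most $2K+1$ and every $|z|\le3$, the *cell*
$$\mathcal C(U,z)=\{j:|P_U(x_j-z)|\le h\}$$
has at least $\beta p$ elements;

(b) $p^{-1}\sum_j(|u^\top x_j|-T)_+^2\le\beta h$ for all $|u|\le1$.

Part (a) says that low-dimensional projections of the support fill a fixed ball. Part (b) is a tail bound. Proposition 3 derives both from the following.

**Assumption 3 (Random design).** The $x_j$ are independent draws of $X\sim\mu$, where $\mathbb Ee^{v^\top X}\le e^{\sigma^2|v|^2/2}$ for all $v$. For every subspace $U$ with $1\le\dim U\le 2K+1$, the law of $P_UX$ dominates $c_\mu$ times Lebesgue measure on $\{z\in U:|z|\le r_\mu\}$. The positive constants $\sigma,c_\mu,r_\mu$ are known, but $\mu$ is not.

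No smoothness, symmetry or independence of coordinates is required. The assumption holds, with constants free of $L$, for:

- sub-Gaussian isotropic log-concave laws (Lovász and Vempala, 2007, Theorem 5.14);
- any centered sub-Gaussian law convolved with $\mathcal N(0,s^2I_L)$, for fixed $s>0$;
- any centered sub-Gaussian mixture giving fixed positive weight to one of these.

## 2 The envelope algorithm in softmax mixtures

In this section and Appendix A, $C$ and $c$ denote positive constants depending only on $K$ and $B$. We put $\Lambda=4K\max(B,1)$.

### 2.1 The envelope updates

For $\nu\in\mathcal M$ let $f_\nu(x)=\int e^{\theta^\top x}d\nu(\theta)$. Define
$$
Z(\theta)=\frac1p\sum_je^{\theta^\top x_j},\qquad w_k=\frac{\alpha_k}{Z(\theta_k)},\qquad \nu^*=\sum_kw_k\delta_{\theta_k},\qquad f^*=f_{\nu^*}.
$$
Then $p\pi_j^*=f^*(x_j)$. We first recover $\nu^*$, and then restore the normalization.

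If probability weights $\lambda_j$ satisfy $\sum_j\lambda_jx_j=z$, convexity gives $\sum_j\lambda_jf^*(x_j)\ge f^*(z)$. There is near equality when the weights sit on points that agree with $z$ along the atoms. Minimizing over $\lambda$ therefore evaluates $f^*(z)$ approximately, without knowledge of the atoms, even if no $x_j$ is close to $z$.

The residual $f^*-f_\nu$ of an estimate $\nu$ is not convex. It is, however, convex in the directions orthogonal to the span $V$ of the atoms of $\nu$. We use convexity in those directions and localize in $V$. Set
$$
\mathcal W=\Big\{\lambda\in\mathbb R^p: 0\le\lambda_j\le\frac8{\beta p},\ \sum_j\lambda_j=1\Big\},
$$
$$
\mathcal W(z)=\Big\{\lambda\in\mathcal W:\sum_j\lambda_jx_j=z,\ \ \lambda_j=0\text{ if }|P_V(x_j-z)|>3h\Big\}.
$$
Given residuals $R_1,\dots,R_p$, the *envelope* is the value of the linear program
$$
G(z)=\min_{\lambda\in\mathcal W(z)}\sum_j\lambda_jR_j. \tag{2}
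$$
Let $u_z$ be a Lagrange multiplier of the constraint $\sum_j\lambda_jx_j=z$. The support restriction does not change when $z$ moves orthogonally to $V$, so duality gives
$$
G(z+v)\ge G(z)+u_z^\top v\qquad\text{for all }v\perp V. \tag{3}
$$

Let $\Sigma(\lambda)=\sum_j\lambda_jx_jx_j^\top$ and $\kappa=1/(4T^3)$. Put $\eta=\sqrt{c_0}$, and let $m$ be the least integer with $e^{2\Lambda}2^{-m}\le\eta$. Write $\mathcal T_m$ for the Taylor polynomial of degree $m$ at the origin, and $M_+$ for the positive part of a symmetric matrix $M$.

**Algorithm 1 (One round).** *Input:* $\nu\in\mathcal M$ and residuals $R$.

1. *Curvature.* Let $\widehat\lambda$ minimize $\sum_j\lambda_jR_j$ over $\lambda\in\mathcal W(0)$, subject to $\operatorname{tr}(I-\Sigma(\lambda)/\kappa)_+\le2K$. Let $E$ be spanned by the eigenvectors of $\Sigma(\widehat\lambda)$ with eigenvalue at most $\kappa/2$. Set $V_1=V+E$.
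2. *Slopes.* Take an $\eta$-net $\mathcal N_1$ of the unit ball of $V_1$. Set $V_2=V_1+\operatorname{span}\{u_z:z\in\mathcal N_1\}$.
3. *Fit.* Take an $\eta$-net $\mathcal N_2\ni0$ of the unit ball of $V_2$. Among $\nu'\in\mathcal M$ with atoms in $V_2$, return a minimizer $\nu^+$ of
$$
\max_{z\in\mathcal N_2}\big|\mathcal T_m(f_{\nu'}-f_\nu)(z)-G(z)\big|. \tag{4}
$$

The trace constraint gives $\dim E\le4K$. Hence $\dim V_2$ and the sizes of both nets are bounded in terms of $K$ and $B$.

It remains to convert an estimate $\widehat\nu=\sum_k\widehat w_k\delta_{\widehat\theta_k}$ of accuracy $\delta$ into a mixing measure. The plug-in factor $Z(\widehat\theta_k)$ is unstable when $p\asymp L$: a shift of size $\delta$ toward one $x_j$ can multiply its term by about $e^{\delta\sqrt L}$. We first shrink the support points in directions to which $f_{\widehat\nu}$ is insensitive. Let $[v]$ be the norm (1) of the signed measure $(v^\top\theta)\,\widehat\nu(d\theta)$, and let $\widehat V$ be the span of the atoms of $\widehat\nu$. Define
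$$
\widetilde x_j\in\arg\min_{x\in\widehat V}\Big\{\frac{[x-x_j]}{\delta}+e^{\Lambda|x|}\Big\},\qquad
\widetilde\rho=\sum_k\Big(\frac{\widehat w_k}{p}\sum_je^{\widehat\theta_k^\top\widetilde x_j}\Big)\delta_{\widehat\theta_k}. \tag{5}
$$
The output $\widehat\rho$ is $\widetilde\rho$ rescaled to mass one, or the point mass at the origin if $\widetilde\rho=0$.

### 2.2 An analysis of the algorithm and rates of convergence

Let $U^*$ be the span of the true atoms, and put $A^*=p^{-1}\sum_j\exp(2\Lambda|P_{U^*}x_j|)$.

**Proposition 1 (Global contraction).** *Grant Assumptions 1 and 2, with $c_0(K,B)$ sufficiently small. Let $\nu\in\mathcal M$, $g=f^*-f_\nu$ and $J=\{j:|P_Vx_j|\le3\}$. If*
$$
\|\nu-\nu^*\|\le\delta\qquad\text{and}\qquad\frac1p\sum_{j\in J}|R_j-g(x_j)|\le\beta h\delta, \tag{6}
$$
*then all programs in Algorithm 1 are feasible and $\|\nu^+-\nu^*\|\le\delta/2$.*

**Proposition 2 (Normalization).** *Grant Assumptions 1 and 2. If $\widehat\nu\in\mathcal M$ and $\|\widehat\nu-\nu^*\|\le\delta$, then $\|\widehat\rho-\rho^*\|\le C(T^2+A^*)\delta$.*

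The full procedure takes a vector $\widetilde\pi\in\mathbb R^p$ and an accuracy $\varepsilon>0$. Put $\delta_0=\Lambda^{2K}e^{2BT}$ and $\delta=\varepsilon/(\beta h)$. Starting from $\nu=0$, run $\lceil\log_2(\delta_0/\delta)\rceil_+$ rounds with $R_j=p\widetilde\pi_j-f_\nu(x_j)$. Then apply (5).

**Theorem 1 (Stable recovery).** *Grant Assumptions 1 and 2. For every $\widetilde\pi$ with $\|\widetilde\pi-\pi(\rho^*)\|_1\le\varepsilon$, the procedure returns $\widehat\rho\in\mathcal P$ with*
$$
\|\widehat\rho-\rho^*\|\le\frac{C(T^2+A^*)}{\beta h}\,\varepsilon .
$$

The theorem is deterministic, so $\varepsilon$ may include sampling error, misspecification and adversarial contamination. Linear dependence on $\varepsilon$ is optimal for $K\ge2$. Indeed, moving mass $\varepsilon$ between two fixed atoms changes $\pi$ by at most $2\varepsilon$ and changes the mean of $\rho$ by order $\varepsilon$.

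**Corollary 1 (Global identifiability).** *Under Assumption 2, the map $\rho\mapsto\pi(\rho)$ is injective on $\mathcal P$. If $p<K(L+1)$, it is not injective for any support.*

**Remark 1 (Running time).** A round consists of boundedly many linear programs, one semidefinite program, one eigendecomposition, and problem (4). The last is a polynomial optimization problem of size bounded in terms of $K$ and $B$, covered by Renegar (1992). Each problem in (5) is convex and has dimension at most $K$. We work in real arithmetic and count these as polynomial-time primitives, so the exponent of the running time does not depend on $K$. Exact solutions are not needed: the proofs tolerate additive errors $h\delta$ in the optimal values of Algorithm 1 and in (3), and a constant factor in (5).

## 3 Estimation under an unknown feature distribution

From here on, constants may also depend on $\sigma,c_\mu,r_\mu$, but never on $L$, $p$ or $N$. Multiplying the features by a constant and dividing the atoms by it preserves the model and changes (1) by a bounded factor. In Sections 3.1 and 3.2 we may therefore take $r_\mu=4$.

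### 3.1 Polynomial-time estimation

**Proposition 3.** *Grant Assumption 3. There are constants $h,\beta,T,C$ such that, for $p\ge CL$, Assumption 2 holds with probability at least $1-2e^{-p/C}$.*

On this one event, every $\rho^*\in\mathcal P$ is recovered from $\pi(\rho^*)$ at a geometric rate.

**Theorem 2.** *Grant Assumptions 1 and 3. There are constants $C,D$ and a polynomial-time estimator $\widehat\rho\in\mathcal P$ such that, for all $p\ge CL$ and $N\ge1$, with probability at least $0.9$,*
$$
\|\widehat\rho-\rho^*\|\le C\sqrt{\frac{\min(p,L^D)}{N}} .
$$

For $p\le L^D$, the estimator is that of Theorem 1 applied to $\widehat\pi$. For larger $p$, the residuals are smoothed by ridge regression before each round.

**Proposition 4 (Parameters).** *Suppose $\rho^*\in\mathcal P$ has exactly $K$ atoms, at mutual distances at least $\Delta>0$ and with weights at least $\underline\alpha>0$. For any $\widehat\rho\in\mathcal P$, after relabeling,*
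$$
\max_k\big(|\widehat\theta_k-\theta_k|+|\widehat\alpha_k-\alpha_k|\big)\le C(K,B,\Delta,\underline\alpha)\,\|\widehat\rho-\rho^*\| .
$$

**Remark 2 (Warm starts).** In the setting of Proposition 4, our estimator meets the initialization condition in Theorem 1 of BBNW once $N\gtrsim\min(p,L^D)(L+\log p)$. It does so without knowledge of $\mu$.

### 3.2 The minimax rate

**Theorem 3.** *Grant Assumption 3 and let $p\ge CL$.*

*(i) There is an estimator that does not use $\mu$ and satisfies $\|\widehat\rho-\rho^*\|\le C\sqrt{L/N}$ with probability at least $0.9$, for every $\rho^*\in\mathcal P$.*

*(ii) For every estimator, even one that uses $\mu$, there is $\rho^*\in\mathcal P$ such that $\|\widehat\rho-\rho^*\|\ge c\min(1,\sqrt{L/N})$ with probability at least $1/4$.*

Thus Theorem 2 is minimax optimal when $p\asymp L$. The estimator in (i) searches over all low-dimensional subspaces and is not efficient.

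### 3.3 A computational lower bound

We Poissonize the sample size. An *instance* is a pair $(\mu,\nu)$ with $\nu\in\mathcal M$. The data are $p$ independent pairs
$$
X_j\sim\mu,\qquad n_j\mid X_j\sim\operatorname{Poisson}\big(Nf_\nu(X_j)/p\big).
$$
Given the design and $\sum_jn_j$, the counts are a sample from the SMM with mixing measure $\rho^*(d\theta)\propto Z(\theta)\nu(d\theta)$. Our instances have $1\le f_\nu(X_j)\le2$, so the expected sample size lies in $[N,2N]$. The proofs of the upper bounds allow the weights to depend on the design, so they cover this experiment.

A *statistical query algorithm* (Kearns, 1998) adaptively submits functions $\psi(x,n)$ with values in $[-1,1]$. An oracle returns $\mathbb E\psi(X_1,n_1)$ up to a given tolerance. Averaging over $p$ pairs corresponds to tolerance about $p^{-1/2}$. We grant the finer tolerance $1/p$.

**Theorem 4.** *For every $a\ge1$ and $\gamma\in(0,1)$ there are constants $K,B,\sigma,c_\mu,r_\mu,c$ with the following property. Let $L\to\infty$, with $L\le p\le L^a$ and $N\ge1$ arbitrary. There is a random instance, always satisfying Assumptions 1 and 3, such that:*

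*(i) Every algorithm that makes at most $2^{\sqrt L}$ queries of tolerance $1/p$ and outputs $\widehat\rho\in\mathcal P$ satisfies, for some valid oracle and with probability $1-o(1)$,*
$$
\|\widehat\rho-\rho^*\|\ge c\min\Big(1,\sqrt{p^{1-\gamma}/N}\Big).
$$

*(ii) There is a law $Q$ of a pair, under which the count is independent of the feature, such that*
$$|\mathbb E\Psi-\mathbb E_{Q^{\otimes p}}\Psi|\le o(1)\sqrt{\operatorname{Var}_{Q^{\otimes p}}\Psi}.$$
*This holds uniformly over all sums $\Psi$ of square-integrable functions that each involve at most $\sqrt L$ pairs. In particular, it holds for all polynomials of degree at most $\sqrt L$.*

## 4 Synthesis of results

| Regime | Conclusion |
|---|---|
| $p<K(L+1)$ | Not identifiable |
| $p\ge CL$ | Globally identifiable, with minimax rate $\sqrt{L/N}$ |
| $p\ge CL$, polynomial time | Rate $\sqrt{\min(p,L^D)/N}$ is attained |
| $L\le p\le L^a$, statistical queries | Rate $\sqrt{p^{1-\gamma}/N}$ cannot be beaten, for suitable constants |

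All rates are truncated at one. The gap persists for separated atoms with weights bounded below, since the instance of Theorem 4 has these properties when $N\le p^{1-\gamma}$. For such a mixture, order $L$ observations determine the parameters to constant accuracy. Statistical query algorithms fail until $N$ exceeds $p^{1-\gamma}$. Our algorithm succeeds once $N\ge Cp$, when a typical support point has been seen a constant number of times.

These results have three limits. Our constants grow at least exponentially in $K$, and we do not claim that Algorithm 1 is practical as stated. Theorem 4 concerns two restricted classes of algorithms, and its constants depend on $a$ and $\gamma$. Finally, that theorem is a worst case over $\mu$. It does not exclude faster efficient rates for special features, such as those BBNW obtain for known $\mu$ and well separated atoms.

## References

- Amir, T., Gortler, S., Avni, I., Ravina, R. and Dym, N. (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*.
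- Banach, S. (1938). Über homogene Polynome in $(L^2)$. *Studia Math.* 7.
- Bing, X., Bunea, F., Niles-Weed, J. and Wegkamp, M. (2024). The EM-algorithm and the method of moments in softmax mixture models. arXiv:2409.09903.
- Bing, X., Bunea, F., Wegkamp, M. and Wu, W. (2026). Near-purity screening and dominant-atom estimation in softmax mixtures and their ensembles. arXiv:2611.12647.
- Brennan, M., Bresler, G., Hopkins, S., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *COLT*.
- Diakonikolas, I., Kane, D. and Ma, M. (2026). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.
- Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Doss, N., Wu, Y., Yang, P. and Zhou, H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51.
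- Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18.
- He, H. and Cheng, G. (2026). Sharp proper estimation of fixed-component Gaussian location mixtures in polynomial time. arXiv:2608.12701.
- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* 45.
- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.
- Renegar, J. (1992). On the computational complexity of approximating solutions for real algebraic formulae. *SIAM J. Comput.* 21.
- Vempala, S. (2010). Learning convex concepts from Gaussian distributions with PCA. *FOCS*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

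## Appendix A. Results for the envelope algorithm: Section 2

### A.1 Key lemmas

Call $g(x)=\sum_{i=1}^{2K}c_ie^{\vartheta_i^\top x}$, with $c_i\in\mathbb R$ and $|\vartheta_i|\le B$, a *short sum*. Put
$$\|g\|=\max_{0\le r\le2K-1}\sup_{|u|\le1}|\partial_u^rg(0)|,$$
so that $\|f_\nu-f_{\nu'}\|=\|\nu-\nu'\|$. The first lemma expresses the known principle that $2K$ moments control all others; compare Wu and Yang (2020).

**Lemma 1.** *Let $g$ be a short sum whose exponents $\vartheta_i$ lie in a subspace $U$.*

*(i) For all $r\ge0$, $t\in\mathbb C$ and $x,v_1,\dots,v_r\in\mathbb R^L$,*
$$|\nabla^rg(tx)[v_1,\dots,v_r]|\le\Lambda^re^{\Lambda|t||P_Ux|}\,\|g\|\prod_i|P_Uv_i|.$$

*(ii) $|g-\mathcal T_mg|\le e^{2\Lambda}2^{-m}\|g\|$ on the unit ball.*

*(iii) $\|g\|\le C\sup_{|z|\le1}|g(z)|$.*

*Proof.* Fix $|u|\le1$. Let $n=2K$ and $M_r=\partial_u^rg(0)=\sum_ic_i(\vartheta_i^\top u)^r$. This sequence obeys the linear recurrence with characteristic polynomial $\prod_i(t-\vartheta_i^\top u)$. Hence, for $r\ge n$,
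$$|M_r|\le\sum_{i=1}^n\binom niB^i|M_{r-i}|.$$
Since $(1+B/\Lambda)^n-1\le e^{1/2}-1<1$, induction gives $|M_r|\le\Lambda^r\|g\|$ for all $r$.

A symmetric multilinear form on a Euclidean space attains its norm on the diagonal (Banach, 1938). As $g=g\circ P_U$, this proves (i) at $x=0$. Summing the Taylor series gives (i) in general, and also (ii).

For (iii), choose $u$ attaining $\|g\|$ and let $0<s\le1$. By equivalence of norms on polynomials of degree below $n$,
$$\sup_{0\le t\le s}\Big|\sum_{r<n}M_rt^r/r!\Big|\ge cs^{n-1}\|g\|.$$
On this interval the polynomial differs from $g(tu)$ by at most $s^ne^\Lambda\|g\|$. Take $s=\min(1,ce^{-\Lambda}/2)$. ∎

By Assumption 2(b), every $\lambda\in\mathcal W$ and $|u|\le1$ satisfy
$$
\sum_j\lambda_j(|u^\top x_j|-T)_+^2\le8h,\qquad\sum_j\lambda_j(u^\top x_j)^2\le4T^2. \tag{7}
$$
This includes the uniform weights. We call $\sum_j\lambda_jx_j$ the *mean* of $\lambda$.

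**Lemma 2.** *Grant Assumption 2 and let $\dim U\le2K$.*

*(i) For every $|z|\le2$, some $\lambda\in\mathcal W$ with mean $z$ is supported on $\{j:|P_U(x_j-z)|\le2h\}$.*

*(ii) Some $\lambda^0\in\mathcal W$ with mean zero is supported on $\{j:|P_Ux_j|\le3h\}$ and satisfies $\operatorname{tr}(I-\Sigma(\lambda^0)/\kappa)_+\le2K$.*

*Proof.* (i) The means of the weights in $\mathcal W$ with the stated support form a compact convex set. Let $v$ be a unit vector. Each $j\in\mathcal C(U+\mathbb Rv,z+hv)$ has $|P_U(x_j-z)|\le2h$ and $v^\top(x_j-z)\ge0$. The uniform weights on this cell belong to $\mathcal W$. So the set is nonempty, and no hyperplane strictly separates it from $z$.

(ii) If $U=\mathbb R^L$, the trace condition is automatic and (i) suffices. Otherwise let $\Gamma\succeq0$ have trace one and range in $U^\perp$, and draw $v\sim\mathcal N(0,\Gamma)$. Since $\mathbb E|v|^2=1$ and $\mathbb E|v|^4\le3$, the Paley–Zygmund inequality gives $\mathbb P(|v|\ge1/2)\ge3/16$.

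On this event, each $j\in\mathcal C(U+\mathbb Rv,3v/|v|)$ lies in $\mathcal C(U,0)$ and has $v^\top x_j\ge1$. Therefore
$$
\sum_{j\in\mathcal C(U,0)}\mathbb P(v^\top x_j\ge1)\ge\frac{3\beta p}{16}.
$$
An index with $x_j^\top\Gamma x_j<1/(2T^2)$ contributes at most $e^{-T^2}\le\beta/16$. So at least $\beta p/8$ indices in $\mathcal C(U,0)$ have $x_j^\top\Gamma x_j\ge1/(2T^2)$. The uniform weights on them belong to $\mathcal W$.

Apply the minimax theorem to the bilinear function $\operatorname{tr}(\Gamma\Sigma(\lambda))$. It yields a single $\lambda'\in\mathcal W$, supported on $\mathcal C(U,0)$, with $v^\top\Sigma(\lambda')v\ge|v|^2/(2T^2)$ for all $v\perp U$. Its mean $z'$ satisfies $|P_Uz'|\le h$, and $|z'|\le2T$ by (7).

Take $\lambda''$ from (i) with mean $-z'/T$, and set $\lambda^0=(\lambda'+T\lambda'')/(1+T)$. It has mean zero and the stated support. Moreover $v^\top\Sigma(\lambda^0)v\ge\kappa|v|^2$ on $U^\perp$. Thus at most $2K$ eigenvalues of $\Sigma(\lambda^0)$ lie below $\kappa$, and each contributes at most one to the trace. ∎

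### A.2 Proof of Proposition 1

Let $U=V+U^*$, $v_k=P_V^\perp\theta_k$ and $\phi(t)=e^t-1-t\ge0$. The function $f_\nu$ is constant along $V^\perp$. So for all $a\in\mathbb R^L$ and $b\perp V$,
$$
g(a+b)=g(a)+\nabla g(a)^\top b+\sum_kw_ke^{\theta_k^\top a}\phi(\theta_k^\top b). \tag{8}
$$
For the same reason $\nabla^2g(0)[b,b]=\sum_kw_k(\theta_k^\top b)^2$. Lemma 1(i) then gives
$$
\sum_kw_k(\theta_k^\top b)^2\le\Lambda^2\delta|P_Ub|^2,\qquad\sum_kw_k|v_k|^2\le K\Lambda^2\delta. \tag{9}
$$
The second bound follows by summing the first over an orthonormal basis of $U\cap V^\perp$. Below, $C$ does not depend on $\eta$, and we use $hT^5\le\eta^2$.

**Step 1: the envelope approximates $g$.** Let $|z|\le2$ and $\lambda\in\mathcal W(z)$. The support of $\lambda$ lies in $J$, so (6) gives $|\sum_j\lambda_j(R_j-g(x_j))|\le8h\delta$.

Write $x_j=a_j+b_j$ with $b_j=P_V^\perp(x_j-z)$. Then $\sum_j\lambda_jb_j=0$, and $|a_j-z|\le3h$ on the support of $\lambda$. There, Lemma 1(i) yields
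$$
|g(a_j)-g(z)|\le Ch\delta,\qquad|(\nabla g(a_j)-\nabla g(z))^\top b_j|\le Ch\delta\,(|P_Ux_j|+2).
$$
By (7), $\sum_j\lambda_j|P_Ux_j|\le CT$. Averaging (8) with weights $\lambda$, we obtain
$$
\sum_j\lambda_jR_j\ge g(z)-ChT\delta+e^{-3B}\sum_kw_k\sum_j\lambda_j\phi\big(v_k^\top(x_j-z)\big). \tag{10}
$$
Conversely, the weights of Lemma 2(i) belong to $\mathcal W(z)$. On their support, $g(x_j)=g(z+P_U(x_j-z))\le g(z)+Ch\delta$. Hence
$$
|G(z)-g(z)|\le ChT\delta\le C\eta^2\delta\qquad\text{for all }|z|\le2. \tag{11}
$$

**Step 2: $V_1$ captures the curvature.** The weights $\lambda^0$ of Lemma 2(ii) are feasible in the curvature step, with objective at most $g(0)+Ch\delta$. Applying (10) to $\widehat\lambda$ gives
$$
\sum_kw_k\sum_j\widehat\lambda_j\phi(v_k^\top x_j)\le ChT\delta. \tag{12}
$$
Since $\phi(t)\ge\min(t^2,|t|)/6$, we have $\min(|t|,\Lambda T)^2\le6\Lambda T\phi(t)$. For $|v|\le B$ we also have
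$$|v^\top x|\le\min(|v^\top x|,\Lambda T)+(|v^\top x|-T|v|)_+.$$
With (7) and the definition of $E$, these give
$$
\frac\kappa2|P_E^\perp v_k|^2\le v_k^\top\Sigma(\widehat\lambda)v_k\le12\Lambda T\sum_j\widehat\lambda_j\phi(v_k^\top x_j)+16h|v_k|^2 .
$$
Multiply by $w_k$, sum over $k$, and use (9) and (12). Since $|P_{V_1}^\perp\theta_k|\le|P_E^\perp v_k|$,
$$
\sum_kw_k|P_{V_1}^\perp\theta_k|^2\le ChT^5\delta\le C\eta\delta. \tag{13}
$$

**Step 3: $V_2$ contains a good candidate.** Let $z\in\mathcal N_1$ and let $v\perp V$ be a unit vector. By (3), (11) and Lemma 1(i),
$$
\eta\,u_z^\top v\le G(z+\eta v)-G(z)\le\eta\,\nabla g(z)^\top v+C\eta^2\delta .
$$
Thus $|P_V^\perp(u_z-\nabla g(z))|\le C\eta\delta$. Now $u_z\in V_2$, the gradient of $f_\nu$ lies in $V\subset V_2$, and $\nabla g$ is $C\delta$-Lipschitz on the unit ball. Hence
$$
|P_{V_2}^\perp\nabla f^*(z)|\le C\eta\delta\qquad\text{for all }z\in V_1\text{ with }|z|\le1. \tag{14}
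$$
Let $\nu^\circ\in\mathcal M$ be the image of $\nu^*$ under $P_{V_2}$, so that $f_{\nu^\circ}=f^*\circ P_{V_2}$. For $|x|\le1$, expand $f^*(x)$ and $f^*(P_{V_2}x)$ to first order at $z=P_{V_1}x$. Both increments are orthogonal to $V_1$, so both remainders are at most $C\eta\delta$ by (13). The linear terms differ by $\nabla f^*(z)^\top P_{V_2}^\perp x$, which (14) controls. With Lemma 1(iii), we get
$$
\sup_{|x|\le1}|f^*(x)-f_{\nu^\circ}(x)|\le C\eta\delta,\qquad\|\nu^\circ-\nu^*\|\le C\eta\delta. \tag{15}
$$

**Step 4: the fit.** A minimizer of (4) exists, because the term $z=0$ controls the total mass. By (15), $\|\nu^\circ-\nu\|\le C\delta$. So (11), (15) and Lemma 1(ii) show that (4) is at most $C\eta\delta$ at $\nu^\circ$, and hence at $\nu^+$.

The short sum $\bar g=f_{\nu^+}-f_{\nu^\circ}$ therefore satisfies $|\mathcal T_m\bar g|\le C\eta\delta$ on $\mathcal N_2$. It depends only on $P_{V_2}x$. The three parts of Lemma 1 give
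$$
\|\bar g\|\le C\sup_{z\in V_2,\,|z|\le1}|\bar g(z)|\le C\eta\delta+C\eta\|\bar g\| .
$$
For $\eta$ small in terms of $K$ and $B$, this and (15) give $\|\nu^+-\nu^*\|\le C\eta\delta\le\delta/2$. ∎

### A.3 Proof of Proposition 2

Write $\widehat f=f_{\widehat\nu}$, $g=f^*-\widehat f$, $U=U^*+\widehat V$ and $a_j=P_{U^*}x_j$. Note that $[v]=\|\partial_v\widehat f\|$. For $v\perp U^*$ we have $\partial_v\widehat f=-\partial_vg$, so Lemma 1(i) gives $[v]\le C\delta|P_Uv|$. Therefore
$$
M_j:=\frac{[a_j-x_j]}{\delta}+e^{\Lambda|a_j|}\le C|P_Ux_j|+e^{\Lambda|a_j|}.
$$
By (7), $p^{-1}\sum_jM_j^2\le C(T^2+A^*)$.

The seminorm $[v]$ depends only on $P_{\widehat V}v$. Testing (5) with $P_{\widehat V}a_j$ shows that its minimum is at most $M_j$. Hence $[\widetilde x_j-a_j]\le2\delta M_j$, and $e^{\Lambda|x|}\le M_j$ on the segment from $a_j$ to $\widetilde x_j$.

Apply Lemma 1(i) to the short sum $\partial_v\widehat f$ with $v=\widetilde x_j-a_j$, and then to $g$. For $|z|\le1$,
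$$
|\widehat f(z+\widetilde x_j)-\widehat f(z+a_j)|\le2e^\Lambda\delta M_j^2,\qquad|\widehat f(z+a_j)-f^*(z+a_j)|\le e^\Lambda\delta M_j .
$$
Now $f_{\widetilde\rho}(z)=p^{-1}\sum_j\widehat f(z+\widetilde x_j)$ and $f_{\rho^*}(z)=p^{-1}\sum_jf^*(z+a_j)$. As $M_j\ge1$, Lemma 1(iii) gives $\|\widetilde\rho-\rho^*\|\le C(T^2+A^*)\delta$. Finally,
$$\|\widehat\rho-\widetilde\rho\|\le\Lambda^{2K}|1-\widetilde\rho(\mathbb R^L)|\le\Lambda^{2K}\|\widetilde\rho-\rho^*\|. \qquad∎$$

### A.4 Proofs of Theorem 1 and Corollary 1

By (7) and Jensen's inequality, $Z(\theta_k)\ge e^{-2BT}$. Hence $\|\nu^*\|\le\delta_0$. In every round,
$$p^{-1}\sum_j|R_j-g(x_j)|=\|\widetilde\pi-\pi^*\|_1\le\beta h\delta.$$
By Proposition 1 and induction, the error after $t$ rounds is at most $\max(2^{-t}\delta_0,\delta)$. Proposition 2 completes the proof of Theorem 1.

If $\pi(\rho)=\pi(\rho')$, run the procedure on this vector and let $\varepsilon\to0$. Its outputs approach both measures, so $\|\rho-\rho'\|=0$. By Lemma 1(i), $f_\rho=f_{\rho'}$, and hence $\rho=\rho'$.

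For the converse, $\mathcal P$ contains a continuously and injectively parametrized open subset of $\mathbb R^{K(L+1)-1}$. By invariance of domain, that set admits no continuous injection into $\mathbb R^{p-1}$ when $p<K(L+1)$. ∎

## Appendix B. Results for estimation: Section 3

Cells are cut out by sets $\{x:|W^\top x-y|^2\le h^2\}$ with $W\in\mathbb R^{L\times(2K+1)}$ and $y\in\mathbb R^{2K+1}$. Each is one quadratic inequality in $\mathcal O(L)$ parameters, so the class has VC dimension at most $CL$ (Goldberg and Jerrum, 1995). For $n$ independent draws from any law $\mathsf P$, with empirical law $\mathsf P_n$, Vershynin (2018, Theorem 8.3.23) gives
$$
\mathbb E\sup_{\mathcal C}|\mathsf P_n(\mathcal C)-\mathsf P(\mathcal C)|\le C\sqrt{L/n}. \tag{16}
$$

### B.1 Proof of Proposition 3

For $h\le1/8$, every set defining a cell has $\mu$-measure at least $2\beta$, where $\beta=ch^{2K+1}$. Take $T=C_1\sqrt{\log(1/h)}$, with $C_1$ so large that
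$$T^2\ge\log(16/\beta)\qquad\text{and}\qquad16\sigma^2e^{-T^2/(8\sigma^2)}\le\beta h/2$$
for all such $h$. Then fix $h$ with $hT^5\le c_0$. Part (a) follows from (16) and the bounded differences inequality when $p\ge CL$.

The left side of (b) is convex in $u$. The unit ball lies in the convex hull of $2\mathcal N$, where $\mathcal N$ is a $1/2$-net of the sphere with at most $5^L$ points. For $u\in\mathcal N$, the variable $(2|u^\top X|-T)_+^2$ has sub-exponential norm at most $C$. Its mean is at most $16\sigma^2e^{-T^2/(8\sigma^2)}\le\beta h/2$. By Bernstein's inequality and a union bound, (b) fails with probability at most $5^Le^{-cp}$. ∎

### B.2 Proof of Theorem 2

Since $\dim U^*\le K$, sub-Gaussianity gives $\mathbb EA^*\le C$. So with probability at least $0.98$, Assumption 2 holds and $A^*\le C$. We work on this event.

We have $\mathbb E\|\widehat\pi-\pi^*\|_1\le\sqrt{p/N}$. By bounded differences, $\|\widehat\pi-\pi^*\|_1\le2\sqrt{p/N}$ with probability at least $1-e^{-p/2}$. Theorem 1 then gives the rate $\sqrt{p/N}$.

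It remains to treat $p>L^D$, where $D\ge8$ is chosen below. Let $\Phi(x)=(1,x,x^{\otimes2},\dots,x^{\otimes D})$. With probability at least $0.98$,
$$
\sup_{|u|\le1}\frac1p\sum_j(u^\top x_j)^8\le C,\qquad\frac1p\sum_j|\Phi(x_j)|^4\le C_DL^{2D}. \tag{17}
$$
Both bounds follow from Markov's inequality. For the first, note that the empirical eighth moment tensor has mean squared Frobenius error at most $\mathbb E|X|^{16}/p\le CL^8/p$. Only constants written $C_D$ depend on $D$.

**Polynomial approximation.** Use the notation of Section A.2, with $\|g\|\le\delta$. Let $|P_Vx|\le3$, $a=P_Vx$ and $b=x-a$, so that $|\theta_k^\top b|\le B|P_{U^*}x|+3B$. Identity (8) remains valid at $(ta,tb)$ for complex $t$, and $|\phi(\zeta)|\le|\zeta|^2e^{|\zeta|}$. By Lemma 1(i) and (9),
$$
\sup_{|t|=2}|g(tx)|\le C\delta(1+|P_Ux|)^2e^{2B|P_{U^*}x|}.
$$
Cauchy's estimate bounds $|g(x)-\mathcal T_Dg(x)|$ by $2^{-D}$ times the right side. The Cauchy–Schwarz inequality, (17) and $A^*\le C$ now give
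$$
\frac1p\sum_{j\in J}\big(g(x_j)-\mathcal T_Dg(x_j)\big)^2\le C4^{-D}\delta^2 .
$$
Moreover $\mathcal T_Dg=\langle\omega_g,\Phi\rangle$, where Lemma 1(i) gives $|\omega_g|^2\le\delta^2\sum_r(2K\Lambda^2)^r/(r!)^2\le C\delta^2$.

**Smoothing.** Let $H$ be the matrix sending $y\in\mathbb R^J$ to its fitted values in the ridge problem
$$
\min_\omega\ \frac1p\sum_{j\in J}\big(y_j-\langle\omega,\Phi(x_j)\rangle\big)^2+4^{-D}|\omega|^2 .
$$
If $\mathbf G$ is the Gram matrix of the $\Phi(x_j)$, then $H=\mathbf G(\mathbf G+4^{-D}pI)^{-1}$. Hence $H^2\preceq H\preceq4^D\mathbf G/p$.

In each round, compute $\widehat\pi$ from a fresh batch of $n$ observations and use $R=H(p\widehat\pi_j-f_\nu(x_j))_{j\in J}$. Residuals outside $J$ play no role. Then $R=H\mathbf g+H\mathbf e$, where $\mathbf g=(g(x_j))_{j\in J}$ and $\mathbf e=p(\widehat\pi_j-\pi_j^*)_{j\in J}$.

Testing the ridge problem for $y=\mathbf g$ with $\omega_g$ gives $p^{-1}|H\mathbf g-\mathbf g|^2\le C4^{-D}\delta^2$. Fix $D$ so that this is at most $(\beta h\delta/2)^2$.

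Given the design and the earlier batches, $\mathbf e$ is centered with covariance at most $(p^2/n)\operatorname{diag}(\pi^*_j)_{j\in J}$. Using $p\pi_j^*\le e^{2BT+B|P_{U^*}x_j|}$, (17) and $A^*\le C$, we find
$$
\mathbb E\,\frac{|H\mathbf e|^2}{p}\le\frac{4^D}n\sum_j\pi_j^*|\Phi(x_j)|^2\le\frac{C_DL^D}n .
$$
So (6) fails with probability at most $C_DL^D/(n\delta^2)$.

**Batch sizes.** Run rounds $t=0,\dots,t_*-1$ with $\delta_t=2^{-t}\delta_0$ and batch sizes
$$n_t=\lceil C_2L^D\delta_t^{-2}2^{t_*-t}\rceil,\qquad C_2=\max(100C_D,\delta_0^2).$$
The failure probabilities sum to at most $0.01$, and $\sum_tn_t\le2C_2L^D\delta_{t_*}^{-2}$. Let $t_*\ge0$ be the largest integer for which this last quantity is at most $N$, or $t_*=0$ if there is none. By Proposition 1, the final error is at most $\delta_{t_*}\le C_D\sqrt{L^D/N}$. Proposition 2 completes the proof. ∎

### B.3 Proof of Proposition 4

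Let $\epsilon=\|\widehat\rho-\rho^*\|$. We may assume that $\epsilon$ is small, since the claim is otherwise trivial. All atoms lie in a subspace of dimension at most $2K$. By Lemma 1(i), any polynomial on that subspace with bounded degree and coefficients has integrals under $\widehat\rho$ and $\rho^*$ that differ by $\mathcal O(\epsilon)$.

Let $e(\theta)=\min_k|\theta-\theta_k|$, and let $\Omega_1,\dots,\Omega_K$ be the Voronoi partition generated by the true atoms. The polynomial $\prod_k|\theta-\theta_k|^2$ vanishes at those atoms and dominates $(\Delta/2)^{2K-2}e^2$. So $\int e^2d\widehat\rho=\mathcal O(\epsilon)$.

Put
$$q_k(\theta)=\prod_{l\ne k}\frac{|\theta-\theta_l|^2}{|\theta_k-\theta_l|^2},\qquad s_k=3q_k^2-2q_k^3.$$
Then $s_k(\theta_l)=1\{k=l\}$ and $\nabla s_k(\theta_l)=0$. Hence $|s_k-1_{\Omega_k}|=\mathcal O(e^2)$ on the ball of radius $B$. Integrating $s_k$ and $s_k(\theta)(\theta-\theta_k)$ gives
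$$
\widehat\rho(\Omega_k)=\alpha_k+\mathcal O(\epsilon),\qquad\int_{\Omega_k}(\theta-\theta_k)\,d\widehat\rho=\mathcal O(\epsilon).
$$
Each $\Omega_k$ has mass at least $\underline\alpha/2$, so it contains exactly one atom of $\widehat\rho$. The claim follows. ∎

### B.4 Proof of Theorem 3

(i) Work on the event that Assumption 2 holds and $A^*\le C$. Let $\widehat\nu\in\mathcal M$ minimize
$$\max_{\mathcal C}\Big|\sum_{j\in\mathcal C}\big(\widehat\pi_j-f_\nu(x_j)/p\big)\Big|,$$
where the maximum is over all cells. By (16) applied to $\pi^*$, the value at $\nu^*$ is at most $C\sqrt{L/N}$ with probability $0.99$. Then the average of $g=f^*-f_{\widehat\nu}$ over any cell is at most $C\beta^{-1}\sqrt{L/N}$ in absolute value.

Let $U$ be spanned by the atoms of both measures, and let $|z|\le1$. On $\mathcal C(U,z)$, Lemma 1(i) gives $|g(x_j)-g(z)|\le C(K,B)h\|g\|$. By Lemma 1(iii),
$$\|g\|\le C\sqrt{L/N}+C(K,B)h\|g\|.$$
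Decreasing $c_0$ if necessary, we absorb the last term. Now apply Proposition 2.

(ii) Take $\rho^*=\delta_\theta$, with $\theta$ uniform on $\{-t,t\}^L$ and $t=c\min(N^{-1/2},L^{-1/2})$. Let $\theta,\theta'$ differ in one coordinate, and put $v=\theta-\theta'$. Given the design, the Kullback–Leibler divergence between $\pi(\delta_\theta)$ and $\pi(\delta_{\theta'})$ is at most the average, over $\vartheta$ in the segment $[\theta,\theta']$, of the variance of $v^\top x$ under $\pi(\delta_\vartheta)$.

Let $\bar X$ be the mean of the design. Since $Z(\vartheta)\ge e^{\vartheta^\top\bar X}$, the expectation of this variance is at most
$$\mathbb E\big[(v^\top X_1)^2e^{\vartheta^\top(X_1-\bar X)}\big]\le Ct^2,$$
by Hölder's inequality. For small $c$, Pinsker's inequality puts the two joint laws of design and sample within total variation $0.1$.

Hence each coordinate of the mean of $\widehat\rho$ fails to have the correct sign with probability at least $0.45$. With probability above $1/4$, at least $L/4$ coordinates fail, and then $\|\widehat\rho-\rho^*\|\ge t\sqrt L/2$. ∎

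### B.5 Proof of Theorem 4

Let $\varphi_s$ be the standard Gaussian density on $\mathbb R^s$. Let $\mathcal Q$ be the space of polynomials on $\mathbb R^s$ of degree at most $d$ with Gaussian mean zero.

**Lemma 3.** *For every $d\ge1$ there are $s\in\mathbb N$, $b\ge1$, $\varrho\ge2$ and a probability measure $\mu_0$ with density $\ell\varphi_s$ as follows. The function $\ell$ vanishes outside the ball $\{|\xi|\le\varrho\}$, and is bounded above and away from zero on that ball. With $F_b(\xi)=\sum_{i=1}^s\cosh(b\xi_i)$,*
$$
\int F_b^i\,q\,d\mu_0=0\qquad\text{for all }q\in\mathcal Q\text{ and }0\le i\le d. \tag{18}
$$

*Proof.* **The boundary of a cube.** The Gauss–Hermite rule with $2d+1$ nodes is a symmetric probability law that matches Gaussian moments up to degree $4d+1$. Let $t_0$ be its largest node and $\omega>0$ the weight of that node. Let $\xi\in\mathbb R^s$ have independent coordinates with this law.

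For nonzero $q\in\mathcal Q$, the first four moments of $q(\xi)$ equal their Gaussian values. So $\mathbb Eq=0$, and Gaussian hypercontractivity gives $\mathbb Eq^4\le9^d(\mathbb Eq^2)^2$. By the Hölder and Cauchy–Schwarz inequalities,
$$
3^{-d}(\mathbb Eq^2)^{1/2}\le\mathbb E|q|=2\,\mathbb Eq_-\le2(\mathbb Eq^2)^{1/2}\,\mathbb P(q<0)^{1/2}.
$$
Thus $\mathbb P(q<0)\ge9^{-d}/4$, whatever $s$ is. Fix $s$ with $(1-\omega)^s<9^{-d}/4$. Then every nonzero $q\in\mathcal Q$ is negative at some point with $\|\xi\|_\infty=t_0$.

**Level sets.** We claim that, for some $b\ge1$, every nonzero $q\in\mathcal Q$ is negative somewhere on each set $\{F_b=u\cosh(bt_0)\}$ with $u\in[1,2]$. Otherwise there are $b_n\to\infty$, $u_n\in[1,2]$ and $q_n\to q\ne0$ in $\mathcal Q$, with $q_n\ge0$ on the corresponding level set.

Choose $\xi$ with $\|\xi\|_\infty=t_0$ and $q(\xi)<0$. For $y>0$,
$$\cosh(byt_0)\le F_b(y\xi)\le s\cosh(byt_0).$$
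So for large $n$ the level set contains a point $y_n\xi$, with $y_n\to1$. Then $q(\xi)=\lim q_n(y_n\xi)\ge0$, a contradiction.

**The density.** Let $\mathcal H$ be the finite-dimensional space of functions $\psi=\sum_{i=0}^dF_b^iq_i$ with $q_i\in\mathcal Q$. If $\psi\ne0$, then $\sum_it^iq_i\ne0$ for some level $t\in[\cosh(bt_0),2\cosh(bt_0)]$. Applying the claim to $-\sum_it^iq_i$ shows that $\psi$ is positive somewhere.

By compactness of the unit sphere of $\mathcal H$, there is $\varrho\ge2$ such that every nonzero $\psi\in\mathcal H$ is positive somewhere in $\{|\xi|<\varrho\}$. Then $\int_{|\xi|\le\varrho}\psi_+\varphi_s$ is bounded below by a positive multiple of any norm on $\mathcal H$. So $\psi\mapsto\int_{|\xi|\le\varrho}e^\psi\varphi_s$ is coercive and has a minimizer $\psi_*$. Take $\ell\propto e^{\psi_*}1\{|\xi|\le\varrho\}$. The first-order conditions at $\psi_*$ are (18). ∎

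**The instance.** Apply Lemma 3 with $d\ge\max(3/\gamma,12a)$. Constants now depend only on $a$ and $\gamma$. Let $F=c_FF_b$, with $c_F>0$ chosen so that $F\le1$ on the support of $\mu_0$. Put
$$
\tau=\min\big(1,\sqrt{p^{1-\gamma}/N}\big),\qquad\zeta=N\tau^2/p\le p^{-\gamma}.
$$
Let $S$ be a uniformly random $L\times s$ matrix with orthonormal columns $S_1,\dots,S_s$. The instance has feature density $\ell(S^\top x)\varphi_L(x)$ and
$$f_\nu(x)=1+\tau F(S^\top x).$$
Its atoms are $0$ and $\pm bS_i$, so $K=2s+1$ and $B=b$.

The vector $S^\top X$ is bounded, and it is centered by (18). The remaining part of $X$ is an independent standard Gaussian. So $X$ is sub-Gaussian with $\sigma=\varrho$. Let $\dim U\le2K+1$ and $z\in U$ with $|z|\le1$. For a standard Gaussian $Y\in\mathbb R^L$, the density of $P_UX$ at $z$ is at least
$$c\,\mathbb E\,\ell(S^\top z+S^\top P_U^\perp Y)\ge c'\,\mathbb P(|S^\top P_U^\perp Y|\le1).$$
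The last probability is bounded below, because $S^\top P_U^\perp Y$ has covariance at most $I_s$. Thus Assumption 3 holds with $r_\mu=1$.

**Pairwise correlations.** For $y\in[0,1]$, let $\mathrm{Po}_y$ be the Poisson law with mean $N(1+\tau y)/p$. Define
$$Q_0=\int\mathrm{Po}_{F(\xi)}\,d\mu_0(\xi),\qquad Q=\mathcal N(0,I_L)\otimes Q_0.$$
Direct summation gives
$$
\sum_n\frac{\mathrm{Po}_y(n)\mathrm{Po}_{y'}(n)}{\mathrm{Po}_{y_0}(n)}=\exp\Big(\frac{\zeta(y-y_0)(y'-y_0)}{1+\tau y_0}\Big).
$$
Jensen's inequality gives $1/Q_0(n)\le\int\mathrm{Po}_{F(\xi)}(n)^{-1}d\mu_0(\xi)$. Let $\mathsf m$ be a signed measure on $[0,1]$ that annihilates polynomials of degree less than $k$, where $k\ge0$. Expanding the exponential, whose first $k$ terms integrate to zero, we obtain
$$
\sum_n\frac{\big(\int\mathrm{Po}_y(n)\,d\mathsf m(y)\big)^2}{Q_0(n)}\le e\,\zeta^k\,|\mathsf m|([0,1])^2. \tag{19}
$$

The likelihood ratio of one pair with respect to $Q$ is $\mathcal L_S(x,n)=\mathcal L(S^\top x,n)$, where
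$$\mathcal L(\xi,n)=\ell(\xi)\,\mathrm{Po}_{F(\xi)}(n)/Q_0(n).$$
By (19) with $k=0$, its squared $L^2$ norm is at most $e\sup\ell$.

Decompose $\mathcal L=\sum_{r\ge0}\mathcal L^{(r)}$ by Hermite degree in $\xi$. Then $\mathcal L^{(0)}=1$. Let $q$ be an orthonormal Hermite polynomial of degree between $1$ and $d$. Its coefficient is $\int\mathrm{Po}_y(n)\,d\mathsf m(y)/Q_0(n)$, where $\mathsf m$ is the image of $q\,d\mu_0$ under $F$. By (18) and (19),
$$\sum_{r=1}^d\|\mathcal L^{(r)}\|_2^2\le C\zeta^d.$$

Hermite components of different degrees remain orthogonal after composition with $S^\top$ and $S'^\top$. Components of degree $r$ have correlation at most $\|S^\top S'\|_{\rm op}^r$ in absolute value. Therefore
$$
\chi(S,S'):=\langle\mathcal L_S-1,\mathcal L_{S'}-1\rangle_Q\qquad\text{satisfies}\qquad|\chi|\le C\big(\zeta^d+\|S^\top S'\|_{\rm op}^d\big).
$$
For independent $S$ and $S'$, each entry of $S^\top S'$ has $L^k$ norm at most $C\sqrt{k/L}$. By the choice of $d$,
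$$
(\mathbb E|\chi|^t)^{1/t}\le C\big(p^{-\gamma d}+L^{-d/4}\big)\le Cp^{-3}\qquad\text{for }1\le t\le\sqrt L. \tag{20}
$$

**Proof of (i).** Let $t$ be the largest even integer not exceeding $\sqrt L$. For a fixed query $\psi$, the Cauchy–Schwarz inequality and (20) give
$$
\mathbb E_S\langle\psi,\mathcal L_S-1\rangle_Q^t=\big\langle\psi^{\otimes t},\mathbb E_S(\mathcal L_S-1)^{\otimes t}\big\rangle\le(\mathbb E\chi^t)^{1/2}\le(Cp^{-3})^{t/2}.
$$
By Markov's inequality, $\mathbb E_Q\psi$ is a valid answer except with probability $(C/p)^{t/2}$. This is at most $4^{-t}$ for large $L$.

Let the oracle return $\mathbb E_Q\psi$ whenever that answer is valid. Fix the internal randomness of the algorithm, and consider the run in which every answer is $\mathbb E_Q\psi$. Its queries and its output $\widehat\rho$ do not depend on $S$. By a union bound, the actual run coincides with it except with probability $2^{\sqrt L}4^{-t}=o(1)$.

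Let $\widehat V$ be the span of the atoms of this $\widehat\rho$, and put $u=P_{\widehat V}^\perp S_1$. Since $\mathbb E|P_{\widehat V}S_1|^2\le K/L$, we have $|u|^2\ge1/2$ with probability $1-o(1)$. For every realization of the design, $Z(bS_1)\ge e^{-b\varrho}$ and $f_\nu(X_j)\le2$. So $\rho^*$ gives the atom $bS_1$ a weight of at least $\tau c_Fe^{-b\varrho}/4$. As $u$ is orthogonal to the atoms of $\widehat\rho$,
$$
\|\widehat\rho-\rho^*\|\ge\int(u^\top\theta)^2d\rho^*\ge\frac{\tau c_Fe^{-b\varrho}}4\,b^2|u|^4\ge c\tau .
$$

**Proof of (ii).** The likelihood ratio of the full data is
$$\mathbb E_S\prod_{j=1}^p\big(1+(\mathcal L_S(X_j,n_j)-1)\big).$$
Expand the product over subsets of $[p]$. The resulting terms are orthogonal under $Q^{\otimes p}$, and those involving more than $\sqrt L$ pairs are orthogonal to $\Psi$. By (20), the remaining nonconstant terms have total squared norm
$$
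\sum_{1\le t\le\sqrt L}\binom pt\mathbb E\chi^t\le\sum_{t\ge1}(Cp^{-2})^t=o(1).
$$
The Cauchy–Schwarz inequality completes the proof. ∎
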